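# Learning a crosswalk in data recoding: minimax rates and the price of covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two databases of $n$ subjects record the same covariates and two encodings of an outcome that are never observed together. We determine how large the databases must be for recoding to be possible. We assume that the second encoding follows from the first through an unknown stochastic matrix, or crosswalk, that does not depend on the covariates. The error is the $\ell^1$ distance between the recoded and the true joint distributions of covariates and outcome. For covariates with $m$ values, scales with $K\le m$ modalities and $n\ge K^3$, we find the minimax error up to a factor of order $(\log 2K)^{3/2}$, with polynomial-time estimators. For fixed $K$, uniformly consistent recoding is possible if and only if $n\gg m^{2/3}$ when the covariates are distributed equally in the two databases. The condition becomes $n\gg m^{4/5}$ when their distributions overlap but may differ. We also find the minimax rates for continuous covariates, for fixed $K$, densities bounded above and below, and Hölder exponent at most one.

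**Keywords.** Variable recoding; Statistical matching; Covariate shift; Blackwell garbling; Sparse contingency tables; Minimax rates.

## 1 Introduction

Databases that come from different studies often encode the same outcome on different scales. Database $A$ contains covariates $X$ and an encoding $Y$, database $B$ contains $X$ and an encoding $Z$, and no subject belongs to both. Before they can be merged, $Y$ must be recoded into $Z$.

Garès et al. [8] use optimal transportation for this task when the two populations are comparable. Garès and Omer [9] allow the covariates to be distributed differently, a situation called covariate shift. Their model is built on the empirical tables of $(X,Y)$ and $(X,Z)$. They prove that it converges to its population version for tables of fixed size, and note that this does not show that the recoding is correct. Their simulations also show that the sample size must pass a critical value, and they leave continuous covariates open.

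We ask what the critical sample size is for the best possible method, and whether covariate shift raises it. The number $m$ of values of $X$ grows exponentially with the number of covariates. With $K$ modalities, the tables can be estimated in the worst case only if $n\gg mK$, so one might expect recoding to fail when they are sparse. Some link between the encodings has to be assumed. We assume that an unknown crosswalk, the same for all values of $X$, turns $Y$ into $Z$.

Our main contribution is the minimax error for the recoded joint distribution of $(X,Z)$, when $K\le m$ and $n\ge K^3$. Up to a logarithmic factor in $K$, and truncated at 1, it is

$$r_{\rm com}=\frac K{\sqrt n}+m^{1/4}\Big(\frac Kn\Big)^{1/2}+m^{1/2}\Big(\frac Kn\Big)^{3/4}$$

for comparable populations. Under covariate shift with overlap, it is

$$r_{\rm shift}=r_{\rm com}+\frac{m^{2/3}K^{1/2}(m\wedge n)^{1/6}}{n}.$$

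Recoding is thus possible even if almost all covariate values are absent from both databases. For fixed $K$, a shift by a factor of at most two moves the critical size from $m^{2/3}$ to $m^{4/5}$.

The reason is that information comes from subjects who share a covariate value. Pairs suffice for comparable populations. An unknown shift can imitate the effect of the crosswalk on pairs, and triples are then needed. Rare values produce about $n^2/m$ pairs and $n^3/m^2$ triples, while more frequent values can add noise of order $\sqrt n$. Comparing these quantities gives the two exponents.

Section 2 formalizes the problem and Section 3 reviews earlier work. Section 4 constructs the estimators and Section 5 proves the lower bounds. Section 6 treats continuous covariates.

## 2 Definition of the problem and notations

### 2.1 Formal statement

Let $X$ take values in $\{1,\dots,m\}$, called strata, and let $Y$ and $Z$ take values in $\{1,\dots,K\}$, with $2\le K\le m$. The databases are independent, and each consists of $n$ i.i.d. subjects. The distribution of $X$ is $a$ in $A$ and $b$ in $B$. As in [9], the distributions of $Y$ and $Z$ given $X=x$ are the same in both populations. We write them as row vectors $p_x$ and $q_x$.

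Let $\mathbb T$ be the set of $K\times K$ stochastic matrices. We assume that, for some $T_*\in\mathbb T$,

$$q_x=p_xT_*\qquad\text{for all }x. \tag{1}$$

In the terminology of Blackwell [4], $Z$ is a garbling of $Y$. This holds if $Z$ relabels, merges or misclassifies the modalities of $Y$ in a way that does not depend on $X$. It need not hold for two non-nested discretizations of a latent variable.

The parameters $a,b,p,T_*$ are all unknown. The class $\mathcal C_{\rm com}$ consists of all instances with $b=a$. The class $\mathcal C_{\rm shift}$ consists of all instances with $b_x\ge a_x/2$ for every $x$.

### 2.2 Errors

Recoding with $T\in\mathbb T$ gives a subject of modality $y$ the modality $z$ with probability $T_{yz}$. In population $A$, the $\ell^1$ distance between the resulting distribution of $(X,Z)$ and the true one is

$$L(T)=\sum_xa_xf_x(T),\qquad f_x(T)=\|p_x(T-T_*)\|_1\le2.$$

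This error is meaningful even if $T_*$ is not unique. We denote by $R_{\rm com}$ and $R_{\rm shift}$ the values of $\inf_{\hat T}\sup\mathbb EL(\hat T)$ over the two classes.

**Remark 1** (Error on the conditional distribution). Suppose that $Z$ is independent of $X$ given $Y$, with conditional distribution $T_*$, and let $\mu^Y$ be the distribution of $Y$ in $A$. The error used in [9] is then $\rho=\frac12\sum_{y,z}\mu^Y_y|T-T_*|_{yz}$, and $L\le2\rho$. If the covariates identify the crosswalk, in the sense that

$$\sum_xa_x|p_xv|\ge\sigma\sum_y\mu^Y_y|v_y|\qquad\text{for all }v\in\mathbb R^K, \tag{2}$$

then also $2\rho\le L/\sigma$.

We put $\kappa=\log(2K)$. The symbols $c$, $C$ and $\lesssim$ refer to universal constants, except in Section 6. For an array $P$, we write $P_x$ for a row, $P^z$ for a column, $P_x(S)=\sum_{y\in S}P_{xy}$, and $P_{x\cdot}$ for a row sum.

## 3 State of the art

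Assumption (1) is the instrumental variable assumption of statistical matching [13]. Zhao et al. [21] study two-sample instrumental variables with heterogeneous populations. Recent work on unpaired data includes an entropic extension of [9] by Koo, Lim and Sohn [15], the minimum conditional entropy couplings of Li, Chen and Asoodeh [17], and the alignment of Gaussian features [11]. To our knowledge, none of these gives the sample size needed to learn a crosswalk from sparse tables. Without structural restrictions, adjusting even a mean for a discrete covariate takes at least of order $m/\log m$ observations [20].

The closest results concern distribution testing. Testing the equality of two distributions on $m$ points at distance $\varepsilon$ takes of order $m^{2/3}\varepsilon^{-4/3}+m^{1/2}\varepsilon^{-2}$ observations [6]. The exponent $2/3$ also appears in classification [1] and in testing two-component mixtures [2], so it is expected for comparable populations and $K=2$. Under covariate shift, checking that a given crosswalk is correct is a test of conditional independence. For binary variables, Canonne et al. [5] show that such tests have exponent $6/7$, which is larger than the exponent $4/5$ found here for learning.

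We borrow several ideas. Weighting cells by an independent sample, and hiding rare cells behind frequent ones in lower bounds, come from [5, 6, 7]. Using one half of a sample as an instrument for the other comes from [3]. The analysis of all stationary points of a nonconvex criterion follows [18].

## 4 Estimation of the crosswalk

### 4.1 Quadratic formulation

A *count table* is a sum of finitely many independent random $m\times K$ arrays, each having one entry equal to 1 and the others equal to 0. We will build count tables $N,N'$ from $A$ and $M$ from $B$, with $\mathbb EN=\mathbb EN'=P$. Given weights $w_{xz}\in(0,1]$, define

$$\Phi(T)=\sum_{x,z}w_{xz}(NT-M)_{xz}(N'T-M)_{xz},\qquad \ell(T)=\sum_{x,z}w_{xz}\big(P(T-T_*)\big)_{xz}^2.$$

We call $\hat T\in\mathbb T$ *stationary* for $\Phi$ if $\langle\nabla\Phi(\hat T),\hat T-T\rangle\le1$ for all $T\in\mathbb T$.

The criterion need not be convex. However, after $i$ steps the Frank–Wolfe algorithm finds a point where the left-hand side is $O(i^{-1/2})$, with a constant controlled by the range and curvature of the criterion [16]. These are polynomial in $n$ and $K$, so a stationary point is found in polynomial time.

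**Proposition 1.** *Let $N,N',M$ be independent count tables with $\mathbb EN=\mathbb EN'=P$ and $\mathbb EM=PT_*+\Delta$. Put $Q=PT_*+\mathbb EM$. Let the weights be deterministic, and let $\Lambda\ge1$ satisfy $w_{xz}Q_{xz}\le\Lambda$ and $w_{xz}P_{x\cdot}\le K\Lambda$ for all $x,z$. Put $\nu=\sum_{x,z}w_{xz}^2Q_{xz}^2$. There is a random variable $\Xi\ge0$ such that*

$$\langle\nabla\Phi(T),T-T_*\rangle\ge\ell(T)-\Xi\quad\text{for all }T\in\mathbb T,$$

$$\mathbb E\,\Xi\lesssim\kappa^2K^2\Lambda+\sqrt{\kappa K\nu}+\sum_{x,z}w_{xz}\Delta_{xz}^2.$$

*Proof.* We use two known inequalities. Let $\xi,\xi'$ be independent, each a sum of independent centered vectors of norm at most 2 in a Euclidean space. Suppose that their covariance operators $\Sigma,\Sigma'$ have norm at most $V$. For $u\ge1$, with probability at least $1-Ce^{-u}$,

$$\|\xi\|\lesssim\sqrt{\operatorname{tr}\Sigma}+\sqrt{Vu}+u,\qquad|\langle\xi,\xi'\rangle|\lesssim\sqrt{u\operatorname{tr}(\Sigma\Sigma')}+Vu+u^2. \tag{3}$$

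The first is Talagrand's inequality [14, Theorem 1.1]. The second is [10, Theorem 3.3] applied to the inner products of the summands. The four parameters of that theorem satisfy $\mathsf A\le4$, $\mathsf B^2\le4V$, $\mathsf C^2=\operatorname{tr}(\Sigma\Sigma')$ and $\mathsf D\le V$.

*Step 1: sets of modalities.* Let $D=N-P$, $D'=N'-P$ and $F=M-\mathbb EM$. For a given $z$, write $w_x=w_{xz}$ and equip $\mathbb R^m$ with $\langle g,g'\rangle=\sum_xw_xg_xg'_x$. Let $\Pi$ be the orthogonal projection onto the span of $\Delta^z$ and the columns of $P$. Its diagonal entries satisfy $0\le h_x\le1$ and $\sum_xh_x\le K+1$.

Each subject contributes to one stratum only. Hence, in orthonormal coordinates, the covariances of $D\mathbf 1_S$ and $F^z$ are dominated by $\operatorname{diag}(w_xP_x(S))$ and $\operatorname{diag}(w_xQ_{xz})$. So (3) applies with $V=K\Lambda$.

Let $\Gamma\ge1$ be the smallest number such that, for every $z$ and all nonempty sets $S,S'$ of modalities,

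$$\begin{aligned}
\|\Pi D\mathbf 1_S\|\vee\|\Pi D'\mathbf 1_S\|&\le\Gamma\Big[\Big(\sum_xh_xw_xP_x(S)\Big)^{1/2}+\kappa\sqrt{jK\Lambda}\Big],\\
|\langle D\mathbf 1_S,F^z\rangle|&\le\Gamma\Big[\Big(j\kappa\sum_xw_x^2P_x(S)Q_{xz}\Big)^{1/2}+j\kappa^2K\Lambda\Big],\\
|\langle D\mathbf 1_S,D'\mathbf 1_{S'}\rangle|&\le\Gamma\Big[\Big(j\kappa\sum_xw_x^2P_x(S)P_x(S')\Big)^{1/2}+j\kappa^2K\Lambda\Big].
\end{aligned}$$

Here $j=|S|$ in the first two lines and $j=|S|+|S'|$ in the third. For each $j\le2K$ there are at most $Ce^{2j\kappa}$ inequalities. Taking $u=u_0j\kappa$ in (3) gives $\mathbb P(\Gamma>Cu_0^2)\le Ce^{-u_0}$ for $u_0\ge4$. Thus $\mathbb E\Gamma^4\lesssim1$.

*Step 2: one column.* Fix $T$ and $z$. Put $t=T^z$, $t_*=T_*^z$, $v=t-t_*$ and

$$s_z=\|t\|_1+\|t_*\|_1,\qquad\ell_z=\|Pv\|^2,\qquad\nu_z=\sum_xw_x^2Q_{xz}^2.$$

The nonnegative vector $U=P(t+t_*)$ is at most $2Q^z+|Pv|$. Since $w_x,h_x\le1$,

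$$\sum_xh_xw_xU_x\lesssim K\Lambda+\sqrt{K\ell_z},\qquad\sum_xw_x^2(U_x+Q_{xz})^2\lesssim\nu_z+\ell_z.$$

Write $t=\int_0^1\mathbf 1_{\{t>\omega\}}\,d\omega$, and likewise $t_*$. Integrating the bounds of Step 1 over these level sets and using the Cauchy–Schwarz inequality gives

$$\begin{aligned}
\|\Pi Dv\|^2+\|\Pi D't\|^2&\lesssim\Gamma^2\big((1+s_z)\kappa^2K\Lambda+\sqrt{K\ell_z}\big),\\
|\langle Dv,D't-F^z\rangle|&\lesssim\Gamma\big(\sqrt{s_z\kappa(\nu_z+\ell_z)}+s_z\kappa^2K\Lambda\big).
\end{aligned}$$

Now expand

$$\langle Nv,N't-M^z\rangle=\ell_z+\langle Pv,\Pi(Dv+D't-F^z)-\Delta^z\rangle-\langle\Pi Dv,\Delta^z\rangle+\langle Dv,D't-F^z\rangle.$$

By Young's inequality, this is at least

$$\tfrac12\ell_z-C\big[\Gamma^4(1+s_z)\kappa^2K\Lambda+\Gamma\sqrt{s_z\kappa\nu_z}+\|\Pi F^z\|^2+\|\Delta^z\|^2\big].$$

*Step 3: summation.* Both $T$ and $T_*$ are stochastic, so $\sum_zs_z=2K$ and $\sum_z\sqrt{s_z\nu_z}\le\sqrt{2K\nu}$. Moreover $\mathbb E\|\Pi F^z\|^2\le(K+1)\Lambda$. The sum of the brackets is therefore bounded by a variable that does not depend on $T$ and has the required expectation. Finally, $\langle\nabla\Phi(T),T-T_*\rangle$ is the sum over $z$ of the expression just bounded and of the same expression with $N$ and $N'$ exchanged. □

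The weights are computed from a fourth independent count table $M'$, built from $B$:

$$w_{xz}=\big(1+M'_{xz}+M'_{x\cdot}/K\big)^{-1}. \tag{4}$$

**Lemma 1.** *Suppose that $\Delta=0$, $\mathbb EM'_{xz}\ge(PT_*)_{xz}-1$ and $\mathbb EM'_{x\cdot}\ge P_{x\cdot}-1$ for all $x,z$. With the weights (4), Proposition 1 holds with*

$$\mathbb E\,\Xi\lesssim\kappa^2K^2\log(2m)+\Big(\kappa K\sum_{x,z}1\wedge(PT_*)_{xz}^2\Big)^{1/2}.$$

*Proof.* Let $W$ be a sum of independent Bernoulli variables with mean $\mu$, and let $0\le g\le\mu+1$. For $u\ge4$, the event $g/(1+W)>u$ forces $\mu\ge u-1$ and $W\le\mu/2$. By Chernoff's bound, its probability is at most $e^{-(u-1)/8}$.

The variables $w_{xz}Q_{xz}$ and $w_{xz}P_{x\cdot}/K$ thus have uniformly exponential tails. It follows that the smallest admissible $\Lambda$ satisfies $\mathbb E\Lambda\lesssim\log(2m)$, and that $\mathbb E\,w_{xz}^2Q_{xz}^2\lesssim1\wedge Q_{xz}^2$. Apply Proposition 1 conditionally on $M'$, then Jensen's inequality. □

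### 4.2 Comparable populations

Take two disjoint groups of $\lfloor n/2\rfloor$ subjects in each database. Let $N,N'$ and $M,M'$ be their tables, and use the weights (4).

**Theorem 1.** *Let $n\ge K^3$. On $\mathcal C_{\rm com}$, every stationary point $\hat T$ of $\Phi$ satisfies $\mathbb EL(\hat T)\lesssim\kappa^{3/2}(1\wedge r_{\rm com})$.*

*Proof.* We may assume $r_{\rm com}<1$, so that $n\ge Km^{2/3}$. Put

$$\tau=K^2+\sqrt{K(n\wedge mK)}.$$

If $m\le K^6$, then $\log(2m)\lesssim\kappa$. Otherwise $\tau\ge Km^{1/3}\ge K^2m^{1/6}\gtrsim K^2\log(2m)$. The sum in Lemma 1 is at most $n\wedge mK$, so in both cases

$$\mathbb E\,\Xi\lesssim\kappa^3\tau. \tag{5}$$

Stationarity gives $\ell(\hat T)\le\Xi+1$. We have $P_x=\lfloor n/2\rfloor a_xp_x$ and $\sum_{x,z}w_{xz}^{-1}\le mK+n$. The Cauchy–Schwarz inequality then yields

$$\mathbb EL(\hat T)\lesssim\kappa^{3/2}n^{-1}\sqrt{(mK+n)\tau}.$$

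If $n\ge mK$, this gives the first two terms of $r_{\rm com}$. If $n<mK$, it gives the third, because $K^2\le\sqrt{Kn}$. □

### 4.3 Covariate shift

The ratio $b_x/a_x$ cannot be estimated in rare strata. We avoid it by using equally many subjects from each stratum in $N$, $N'$ and $M$.

First keep an independent Poisson$(n/2)$ number of subjects in each database. If either number exceeds $n$, return any matrix. Let $n_x^A$ and $n_x^B$ be the numbers kept in stratum $x$, and put

$$k_x=\lfloor n_x^A/2\rfloor\wedge\lceil n_x^B/2\rceil.$$

Without looking at the outcomes, assign $k_x$ subjects of stratum $x$ to each of $N,N',M$, and $(k_x-1)_+$ to $M'$. A stratum is thus used as soon as it has two subjects in $A$ and one in $B$.

Let $\Phi$ be the resulting criterion with the weights (4). Let $\Phi^\circ$ be built in the same way from $k_x^\circ=k_x\wedge1$, with all weights equal to 1. Put $\tau^\circ=K^2+\sqrt{K(m\wedge n)}$.

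The next lemma passes from the strata that are used to the whole population.

**Lemma 2.** *If $\zeta_1,\dots,\zeta_m$ are independent real random variables and $i\in\{1,2\}$, then*

$$\mathbb E\sup_{T\in\mathbb T}\Big|\sum_x(\zeta_x-\mathbb E\zeta_x)f_x(T)^i\Big|\lesssim K\Big(\sum_x\operatorname{Var}\zeta_x\Big)^{1/2}.$$

*Proof.* The functions $f_x^i$ vanish at $T_*$ and are 4-Lipschitz for the norm $\max_y\|T_y\|_1$. The set $\mathbb T$ lies in the unit ball of this norm, so it has $\varepsilon$-nets of size $(3/\varepsilon)^{K^2}$. Symmetrize, apply Dudley's inequality [19] conditionally on the $\zeta_x$, and use Jensen's inequality. □

**Theorem 2.** *Let $n\ge K^3$. On $\mathcal C_{\rm shift}$, every stationary point $\hat T$ of $\Phi/\tau+\Phi^\circ/\tau^\circ$ satisfies $\mathbb EL(\hat T)\lesssim\kappa^{3/2}(1\wedge r_{\rm shift})$.*

*Proof.* Assume $r_{\rm shift}<1$. One of the Poisson numbers exceeds $n$ with probability at most $2e^{-n/6}\lesssim r_{\rm com}$. We may therefore treat the $n_x^A$ and $n_x^B$ as independent Poisson variables with means $na_x/2$ and $nb_x/2$. With $\lambda_x=na_x$, the overlap condition gives

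$$\mathbb Ek_x\gtrsim\lambda_x\quad\text{if }\lambda_x\ge1,\qquad\mathbb Ek_x^\circ\gtrsim\lambda_x^3\quad\text{if }\lambda_x<1.$$

Also $\sum_x\mathbb Ek_x\le n$ and $\sum_x\operatorname{Var}k_x^\circ\le\sum_x\mathbb Ek_x^\circ\le m\wedge n$. Since $k_x$ is 1-Lipschitz in each of the two counts, the Efron–Stein inequality gives $\sum_x\operatorname{Var}k_x\le n$.

Given $(k_x)$, the four tables are independent count tables with $P_x=k_xp_x$ and $\Delta=0$. Lemma 1 and averaging give (5) for $\Phi$. For $\Phi^\circ$, Proposition 1 applies with $\Lambda=2$ and $\nu\le4\sum_xk_x^\circ$, so $\mathbb E\,\Xi^\circ\lesssim\kappa^2\tau^\circ$. By stationarity,

$$\mathbb E\big[\ell(\hat T)/\tau+\ell^\circ(\hat T)/\tau^\circ\big]\lesssim\kappa^3.$$

For the frequent strata, use $\sum_xk_xf_x\le(\ell\sum_{x,z}w_{xz}^{-1})^{1/2}$ and $\mathbb E\sum_{x,z}w_{xz}^{-1}\lesssim mK+n$. Lemma 2 gives

$$\mathbb E\sum_{\lambda_x\ge1}\lambda_xf_x(\hat T)\lesssim\kappa^{3/2}\sqrt{(mK+n)\tau}+K\sqrt n\lesssim\kappa^{3/2}n\,r_{\rm com}.$$

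For the rare strata, use $\sum_xk_x^\circ f_x^2\le K\ell^\circ$. Lemma 2 gives $\mathbb E\sum_{\lambda_x<1}\lambda_x^3f_x(\hat T)^2\lesssim\kappa^3K\tau^\circ$. By Hölder's inequality and $f_x\le2$,

$$\mathbb E\sum_{\lambda_x<1}\lambda_xf_x(\hat T)\lesssim\kappa\,m^{2/3}(K\tau^\circ)^{1/3}\le\kappa\,m^{2/3}\big(K+K^{1/2}(m\wedge n)^{1/6}\big).$$

If $m\ge K^3$, the second term in the last parenthesis dominates the first. If $m<K^3$, then $m^{2/3}K/n\le m^{1/2}(K/n)^{3/4}$. Adding the two bounds and dividing by $n$ proves the result. □

## 5 Optimality of the rates

### 5.1 Reduction to one stratum

Group $2J$ modalities into $J=\lfloor K/2\rfloor$ blocks of two. A remaining modality gets probability zero and is mapped to itself. Let $\mathbf 1$ be the indicator of the $2J$ modalities, and let $e_j$ equal $(1,-1)$ on block $j$ and zero elsewhere.

Fix $\gamma(1),\gamma(2)\in[-1,1]$ at distance at least $1/2$. For $\theta\in\{1,2\}^J$, let $T_\theta$ be block diagonal, with $j$-th block

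$$\frac12\begin{pmatrix}1+\gamma(\theta_j)&1-\gamma(\theta_j)\\1-\gamma(\theta_j)&1+\gamma(\theta_j)\end{pmatrix}.$$

A *stratum prior* $\pi_\theta$ is a distribution of pairs $(P_x,\beta_x)\in\mathbb R_+^K\times[1,2]$. Given the pair, the stratum has independent Poisson counts with means $P_x$ in $A$ and $\beta_xP_xT_\theta$ in $B$. Let $g_\theta$ be the resulting mixture distribution of these counts, and let $H^2(g,g')=\sum(\sqrt g-\sqrt{g'})^2$.

**Lemma 3.** *Let $m\ge C_0K$, with $C_0$ a large constant. Suppose that the stratum priors satisfy the following conditions for some $\delta>0$:*

1. *$\mathbb E\|P_x\|_1\le3n/m$;*
2. *$\pi_\theta(|P_xv|\ge\delta|e_j^\top v|)\ge1/16$ for all $\theta$, $j$ and $v\in\mathbb R^K$;*
3. *$H^2(g_\theta,g_{\theta'})\le1/(100m)$ whenever $\theta$ and $\theta'$ differ in one coordinate.*

*Then $R_{\rm shift}\gtrsim\delta mK/n$. If $\beta_x\equiv1$, the same holds for $R_{\rm com}$.*

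*Proof.* Draw $\theta$ uniformly, and draw $m-1$ strata independently from $\pi_\theta$. Give stratum $m$ the parameters $P_m=(10n/J)\mathbf 1^\top$ and $\beta_m=1$. The distribution of its counts does not depend on $\theta$.

Normalizing the means defines an instance of (1) with $a_x/2\le b_x\le2a_x$, and with $a=b$ if $\beta_x\equiv1$. When both Poisson samples contain at least $n$ subjects, we can extract two i.i.d. databases and apply any estimator $\hat T$. Otherwise define $\hat T$ arbitrarily.

Let $\mathcal G$ be the event on which:

- both samples contain at least $n$ subjects;
- $\sum_x\|P_x\|_1\le100n$;
- for all $j$ and $v$, at least $(m-1)/32$ strata satisfy $|P_xv|\ge\delta|e_j^\top v|$.

Chebyshev's and Markov's inequalities control the first two items. The sets $\{P:|Pv|\ge u\}$ form a class of VC dimension $O(K)$. The expected uniform deviation of their frequencies is therefore $O(\sqrt{K/m})$ [19]. Hence $\mathbb P(\mathcal G)\ge0.9$ if $C_0$ is large.

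On $\mathcal G$,

$$L(\hat T)\gtrsim\frac1n\sum_j\sum_x|P_x(\hat T-T_\theta)e_j|\gtrsim\frac{\delta m}n\sum_j|e_j^\top\hat Te_j-2\gamma(\theta_j)|.$$

Let $\hat\theta_j$ minimize $|e_j^\top\hat Te_j-2\gamma(\cdot)|$. The $j$-th term of the last sum is at least $1/2$ when $\hat\theta_j\ne\theta_j$. By condition 3, changing $\theta_j$ changes the distribution of all the counts by at most $0.1$ in total variation. So $\mathbb P(\hat\theta_j\ne\theta_j)\ge0.45$, and the intersection of this event with $\mathcal G$ has probability at least $0.35$. Summing over $j$ concludes the proof. □

To check condition 3, let $\mathrm{Poi}_\mu$ be the product Poisson distribution with mean vector $\mu$, and let $|\mu|$ be the total mass of $\mu$. If $g\ge\eta\,\mathrm{Poi}_h$, then

$$H^2(g,g')\le\frac1\eta\sum\frac{(g-g')^2}{\mathrm{Poi}_h}. \tag{6}$$

For Poisson mixtures, the right-hand side is computed from the identity

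$$\sum\frac{\mathrm{Poi}_\mu\,\mathrm{Poi}_{\mu'}}{\mathrm{Poi}_h}=\exp\Big(|h|-|\mu|-|\mu'|+\sum_i\frac{\mu_i\mu_i'}{h_i}\Big). \tag{7}$$

### 5.2 Lower bounds

**Theorem 3.** *If $n\ge K^3$, then $R_{\rm com}\gtrsim1\wedge r_{\rm com}$ and $R_{\rm shift}\gtrsim1\wedge r_{\rm shift}$.*

*Proof.* Since $R_{\rm shift}\ge R_{\rm com}$, it suffices to treat the terms of the rates separately.

*The first term.* Let $X$ be uniform on $K$ strata in both databases, and let $Y=X$. Database $A$ then carries no information on $T_*$. Give row $y$ of $T_*$ the entries $(1\pm\delta\varepsilon_{yj})/(2J)$ on block $j$, where the $\varepsilon_{yj}$ are signs and $\delta=cK/\sqrt n$. Changing one sign changes the distribution of $B$ by $O(n\delta^2/K^2)=O(c^2)$ in Kullback–Leibler divergence. Each of the $KJ$ signs accounts for an error of order $\delta/K^2$. Assouad's argument, as in Lemma 3, gives $R_{\rm com}\gtrsim K/\sqrt n$.

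If $m<C_0K$, then $r_{\rm shift}\lesssim K/\sqrt n$. We therefore assume $m\ge C_0K$ from now on.

*The second and third terms.* Take $\gamma(1)=1$, $\gamma(2)=-1$ and $\beta_x=1$. Put

$$\lambda=\frac n{mK},\qquad h=\lambda\vee1,\qquad\eta=\lambda\wedge\frac12,\qquad\delta=c\min\{\lambda,(h^2\eta/m)^{1/4}\}.$$

Draw the blocks of $P_x$ independently. With probability $\eta$ a block is $(h,h)$. Otherwise it is $(\lambda+\varepsilon\delta,\lambda-\varepsilon\delta)$, with a uniform sign $\varepsilon$.

Condition 1 holds because $\eta h\le\lambda$. Condition 2 holds because, whatever the other blocks, one of the two signs in block $j$ gives $|P_xv|\ge\delta|e_j^\top v|$.

Changing $\theta_j$ affects only the four counts of block $j$. Apply (6) and (7) with the reference mean $(h,h,h,h)$:

$$H^2\le\frac2\eta\,e^{4(h-\lambda)^2/h}\Big(\cosh\frac{4\delta^2}h-1\Big)\lesssim\frac{\delta^4}{h^2\eta}\le\frac{c^4}m.$$

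For small $c$, Lemma 3 gives

$$R_{\rm com}\gtrsim\delta/\lambda\gtrsim1\wedge\max\{(m\lambda^2)^{-1/4},(m\lambda^3)^{-1/4}\}.$$

The two quantities in the maximum are the second and third terms of $r_{\rm com}$.

*The term due to covariate shift.* If $m<K^3$, this term is at most the third term of $r_{\rm com}$, so assume $m\ge K^3$. Take $\gamma(1)=1$ and $\gamma(2)=1/2$, and put

$$\eta=\frac{m\wedge n}{2m},\qquad\lambda=c\min\{n/m,(\eta K^3/m)^{1/6}\}\le1.$$

With probability $\eta$ the stratum is a *masking* stratum. Choose a block $j$ uniformly, set $\beta_x=1$, and let $P_x$ equal 1 on block $j$ and $1/K$ on the other blocks. Denote by $h^{(j)}$ its mean vector over the two databases. Then $|h^{(j)}|\le6$ and $g_\theta\ge(\eta/J)\,\mathrm{Poi}_{h^{(j)}}$.

Otherwise, draw $\beta\in\{1,2\}$ with probability $\varpi_\beta$ proportional to $\exp(2J\lambda(1+\beta)/K)$. Both probabilities exceed $1/4$. Draw independent uniform signs $\varepsilon_j$, put $u_j=\varepsilon_j\mathbf 1_{\{\beta=\theta_j\}}$, and set $\beta_x=\beta$ and

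$$P_x=\frac\lambda K\Big(\mathbf 1+\sum_ju_je_j\Big)^\top.$$

We have $\beta\gamma(\theta_j)=1$ whenever $u_j\ne0$, so the means in $B$ are

$$\beta P_xT_\theta=\frac\lambda K\Big(\beta\mathbf 1+\sum_ju_je_j\Big)^\top.$$

The shift thus cancels the contraction of the contrasts by the crosswalk. Conditions 1 and 2 hold with $\delta=\lambda/K$.

Let $\theta$ and $\theta'$ differ only at $j$, with $\theta_j=1$ and $\theta'_j=2$. Given $\beta$, let $G_\beta^1$ and $G_\beta^0$ be the distributions of the counts when $u_j$ is a uniform sign and when $u_j=0$, the other blocks being drawn as above. Then

$$g_\theta-g_{\theta'}=(1-\eta)\sum_{\beta=1}^2(-1)^{\beta+1}\varpi_\beta\,(G_\beta^1-G_\beta^0).$$

Insert this into (6) and (7) with $h=h^{(j)}$. By the choice of $\varpi_\beta$, the factor $\varpi_\beta e^{-|\mu|}$ is a constant at most 1. The variables $u_j,u_j'$ enter the exponent only through $4\lambda^2u_ju_j'/K^2$. Hence

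$$H^2\le\frac{Je^6}\eta\Big(\cosh\frac{4\lambda^2}{K^2}-1\Big)\Big|\sum_{\beta,\beta'}(-1)^{\beta+\beta'}I_{\beta\beta'}\Big|, \tag{8}$$

where $I_{\beta\beta'}$ is the average of $\exp(\sum_i\mu_i\mu_i'/h_i)$ over the other signs, with $u_j=u'_j=0$.

There are at most $2K$ coordinates, each with $0\le\mu_i,\mu_i'\le3\lambda/K$ and $h_i\ge1/K$. So $1\le I_{\beta\beta'}\le e^{18\lambda^2}$. The constant terms cancel in the alternating sum, which is therefore $O(\lambda^2)$. This gives $H^2\lesssim\lambda^6/(\eta K^3)\le c^6/m$. By Lemma 3,

$$R_{\rm shift}\gtrsim\frac{\lambda m}n\gtrsim1\wedge\frac{m^{2/3}K^{1/2}(m\wedge n)^{1/6}}n.\qquad\square$$

**Corollary 1.** *Fix $K$, and let $m=m_n\ge K$ and $n\to\infty$. Then $R_{\rm com}\to0$ if and only if $n/m^{2/3}\to\infty$, and $R_{\rm shift}\to0$ if and only if $n/m^{4/5}\to\infty$.*

*Proof.* These are the conditions for $r_{\rm com}\to0$ and $r_{\rm shift}\to0$. Apply Theorems 1 to 3. □

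**Remark 2** (Identified crosswalks). The thresholds are not caused by a lack of identification. Let $K=2$, let $m$ be large, and let $n\le m^{2/3}$ or $n\le m^{4/5}$, respectively. Then $\delta m/n\asymp1$ in the above constructions. On $\mathcal G$, stratum $m$ controls $|v_1+v_2|$ and the other strata control $|v_1-v_2|$, so (2) holds with $\sigma\gtrsim1$. The minimax value of the error $\rho$ thus stays bounded away from zero even on these identified instances.

## 6 Continuous covariates

Let $X$ take values in $[0,1]^d$, with densities $a,b$ that have values in $[1/2,2]$. No smoothness of the densities is required. We keep (1) and assume $\|p_x-p_{x'}\|_1\le|x-x'|^\alpha$ for some $0<\alpha\le1$. The error is $L(T)=\int a(x)\|p_x(T-T_*)\|_1\,dx$.

Let $R^\alpha_{\rm com}$ be the minimax error when $a=b$, and $R^\alpha_{\rm shift}$ the minimax error without this restriction. Constants may now depend on $K,d,\alpha$.

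**Theorem 4.** *For fixed $K\ge2$, $d\ge1$ and $0<\alpha\le1$,*

$$R^\alpha_{\rm com}\asymp n^{-\frac{2\alpha}{4\alpha+d}},\qquad R^\alpha_{\rm shift}\asymp\begin{cases}n^{-\frac{2\alpha}{4\alpha+d}}&\text{if }d\le4\alpha,\\[2pt] n^{-\frac{3\alpha}{4\alpha+2d}}&\text{if }d>4\alpha.\end{cases}$$

Both rates are faster than the rate $n^{-\alpha/(2\alpha+d)}$ at which $p$ itself can be estimated. The first is the classical rate of nonparametric testing [12].

*Proof.* Divide $[0,1]^d$ into $m\ge K$ equal cubes. Under covariate shift with $d>4\alpha$, take $m\asymp n^{3d/(4\alpha+2d)}$ with $m\ge20n$. In the other cases take $m\asymp n^{2d/(4\alpha+d)}$. In each case the claimed rate is of order $m^{-\alpha/d}$.

*Upper bounds.* Use the cubes as strata. The error exceeds that of the discretized problem by $O(m^{-\alpha/d})$.

If $a=b$, the discretized problem satisfies (1) and $(PT_*)_{xz}\lesssim n/m$. Lemma 1 gives $\mathbb E\,\Xi\lesssim(m\wedge n^2/m)^{1/2}$, because this positive power of $n$ absorbs the logarithm. As in Theorem 1, the discretized error is at most of order

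$$n^{-1}(m+n)^{1/2}(m\wedge n^2/m)^{1/4}\asymp m^{1/4}n^{-1/2}\asymp m^{-\alpha/d}.$$

If $a\ne b$, take a stationary point of the criterion $\Phi$ of Section 4.3 alone. Put $\bar k=(n/m)\wedge(n/m)^3$. Then $\mathbb Ek_x\asymp\bar k$ and $\operatorname{Var}k_x\lesssim\bar k$. For $n\le m$, these upper bounds follow from $k_x^2\le n_x^A(n_x^A-1)n_x^B$.

The averages of $p$ over a cube under $a$ and under $b$ differ by $O(m^{-\alpha/d})$, so $|\Delta_{xz}|\lesssim k_xm^{-\alpha/d}$. Also $w_{xz}\asymp1/k_x$ when $k_x\ge1$. Proposition 1, applied given $(k_x)$ and $M'$ with $\Lambda=2K$, yields

$$\mathbb E\,\ell(\hat T)\lesssim1+\sqrt{m(\bar k\wedge1)}+m\bar k\,m^{-2\alpha/d}.$$

We have $\sum_xk_xf_x\lesssim(\ell\sum_xk_x)^{1/2}$ and $m\bar k\gtrsim1$. By Lemma 2, the discretized error is at most of order

$$m^{-\alpha/d}+\frac{(m(\bar k\wedge1))^{1/4}}{\sqrt{m\bar k}}.$$

The last term is of order $m^{1/4}n^{-1/2}$ if $d\le4\alpha$, and of order $(m^2/n^3)^{1/4}$ if $d>4\alpha$. In both cases it is of order $m^{-\alpha/d}$.

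*Lower bounds.* We use one block and $\theta\in\{1,2\}$. Fix a nonzero Lipschitz function $\psi:[0,1]^d\to[0,1]$ that vanishes on the boundary. Put $I=\int\psi^2$, $\lambda=20n/m$ and $\delta=cm^{-\alpha/d}$.

On each cube, rescaled to unit size, draw $(\beta,u)$ independently as specified below. Observe Poisson processes for the two modalities, with intensities

$$\tfrac\lambda2(1\pm\delta u\psi)\ \text{ in }A,\qquad\tfrac\lambda2\beta\big(1\pm\gamma(\theta)\delta u\psi\big)\ \text{ in }B.$$

For small $c$, the normalized instances satisfy our assumptions. Formulas (6) and (7) remain valid with integrals in place of sums. Let $h$ be the constant intensity $\lambda/2$.

For comparable populations, take $\gamma=\pm1$, $\beta=1$ and a uniform sign $u$. By (7), the $\chi^2$ divergence of either mixture from $\mathrm{Poi}_h$ is $\cosh(2\lambda\delta^2I)-1$. Thus $mH^2\lesssim m\lambda^2\delta^4\lesssim c^4$. This also covers covariate shift when $d\le4\alpha$.

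For covariate shift with $d>4\alpha$, take $\gamma(\theta)=1/\theta$. Draw $\beta\in\{1,2\}$ with probability proportional to $e^{\lambda\beta}$, and put $u=\varepsilon\mathbf 1_{\{\beta=\theta\}}$ with a uniform sign $\varepsilon$. Since $\lambda\le1$, we have $g_2\ge\mathrm{Poi}_h/4$. The calculation leading to (8) gives

$$H^2\lesssim\big(\cosh(2\lambda\delta^2I)-1\big)\Big|\sum_{\beta,\beta'}(-1)^{\beta+\beta'}e^{\lambda(1+\beta\beta')}\Big|\lesssim\lambda^3\delta^4.$$

Again $mH^2\lesssim c^4$.

In both constructions, every test of $\theta$ errs with probability at least $0.45$ when $c$ is small. Choose the constant in $m$ large. Then, with probability at least $0.9$, both samples contain $n$ subjects and at least $m/8$ cubes have $u\ne0$.

On such a cube, $p_x(\hat T-T_\theta)e_1$ is a constant plus $\frac12\delta u\psi\,e_1^\top(\hat T-T_\theta)e_1$. The function $\psi$ has positive $L^1$ distance from the constants, so

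$$L(\hat T)\gtrsim\delta\,|e_1^\top\hat Te_1-2\gamma(\theta)|.$$

The test used in Lemma 3 now gives a minimax error of at least order $\delta$. □

## 7 Conclusions and perspectives

When two encodings are linked by a crosswalk, recoding can succeed with far fewer subjects than are needed to estimate either table. For scales of fixed length, the critical size is $m^{2/3}$ for comparable populations and $m^{4/5}$ under covariate shift with overlap. Allowing different populations, as in [9], therefore has a worst-case cost that no method avoids. In the Lipschitz case of Section 6, this cost appears from dimension five onward.

Several cases are not settled here. A logarithmic gap in $K$ remains, and we have not determined the rates for $n<K^3$, for databases of unequal sizes, or for Hölder exponents above one. Proposition 1 allows departures from (1), but the optimal rates for crosswalks that vary with the covariates remain open.
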